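# A SHORT PROOF OF VAN ZUIJLEN'S BOUNDS FOR THE EMPIRICAL PROCESS OF INDEPENDENT NONIDENTICALLY DISTRIBUTED RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

For independent real random variables with arbitrary distribution functions, the centered empirical distribution function is written as a martingale plus a reversed martingale, minus the random variable that generates both. Doob's inequality then gives a short proof of van Zuijlen's univariate bounds for the oscillation and the weighted supremum of the empirical process. Discontinuous distribution functions need no separate treatment.

*AMS subject classifications.* Primary 60G17; Secondary 60G42, 62G30.

*Key words and phrases.* Empirical process, weighted supremum, reversed martingale.

## 0. Introduction

Let $X_1,\dots,X_N$ be independent real random variables (rv's) with distribution functions (df's) $F_1,\dots,F_N$, which may be different and may have jumps. The empirical df, the averaged df and the empirical process are

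$$
\mathbb F_N(x)=N^{-1}\sum_{n=1}^N 1\{X_n\le x\},\qquad \bar F_N=N^{-1}\sum_{n=1}^N F_n,\qquad Z_N=N^{1/2}(\mathbb F_N-\bar F_N). \tag{0.1}
$$

For $0\le a<b\le1$ define the oscillation

$$
\omega_N(a,b)=\sup\{|Z_N(y)-Z_N(x)| : \bar F_N(x),\bar F_N(y)\in[a,b]\}, \tag{0.2}
$$

and for $0<\delta\le\frac12$ define the weighted supremum

$$
W_N(\delta)=\sup_{-\infty<x<\infty}\frac{|Z_N(x)|}{q_\delta(\bar F_N(x))},\qquad q_\delta(t)=\{t(1-t)\}^{1/2-\delta}. \tag{0.3}
$$

Here $0/0=0$, and the supremum of the empty set is $0$. No constant below depends on $N$ or on the $F_n$, so the results apply to triangular arrays.

The main univariate results of van Zuijlen (1978), his Theorems 1.2 and 1.3, are tail bounds for (0.2) and (0.3). His proof rests on a comparison theorem of Hoeffding, Bernstein's inequality, a fluctuation theorem of Billingsley, his own earlier linear bounds and four lemmas. A further randomization removes the assumption of continuity. Marcus and Zinn (1984) later treated weighted empirical processes in the non-i.i.d. case by symmetrization, which is the shortest earlier method known to us. Bretagnolle (1981) obtained unweighted bounds by comparison with the i.i.d. case. Chapter 25 of Shorack and Wellner (1986) gives an account of the subject.

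Our purpose is to derive both of van Zuijlen's theorems, in full, from one identity:

$$
N(\mathbb F_N(t)-\bar F_N(t))=E(\xi\mid\mathcal L_t)+E(\xi\mid\mathcal R_t)-\xi. \tag{0.4}
$$

In this formula $\xi$ is a sum of independent bounded rv's that does not depend on $t$, while $\mathcal L_t$ and $\mathcal R_t$ describe the sample to the left and to the right of $t$. The supremum over $t$ is thus controlled by the single rv $\xi$. We need no auxiliary sample, random signs, order statistics, chaining or reduction to continuous df's.

Splitting a process into a forward and a backward martingale is an idea of Lyons and Zheng (1988), who used it for symmetric Markov processes. We have not found (0.4) in the literature. The other two steps of the proof, an exponential moment estimate and a sum over dyadic ranges, are standard.

Section 1 contains the identity and the resulting maximal inequality. The two theorems are proved in Section 2, and Section 3 recovers their original form. We do not consider the linear bounds or the multivariate results of van Zuijlen (1978).

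The only result we quote is the elementary maximal inequality for nonnegative submartingales (Doob (1953), Chapter VII), in the following form.

**THEOREM 0.1 (Doob).** *Let $\xi$ be a bounded rv, let $\mathcal A_1,\dots,\mathcal A_m$ be an increasing or a decreasing sequence of $\sigma$-fields, and let $\phi$ be nonnegative, nondecreasing and convex on $[0,\infty)$. Then for $r>0$,*

$$
\phi(r)\,P\Big(\max_{i\le m}|E(\xi\mid\mathcal A_i)|>r\Big)\le E\phi(|\xi|). \tag{0.5}
$$

## 1. A representation of the empirical df in the case of arbitrary underlying distribution functions

In this section $Y_1,\dots,Y_N$ are independent rv's with values in $(-\infty,\infty]$. The value $\infty$ will serve to discard the observations outside a given interval. Write $G_n(y)=P(Y_n\le y)$ and $G_n(y-)=P(Y_n<y)$, and put

$$
S(t)=\sum_{n=1}^N\big(1\{Y_n\le t\}-G_n(t)\big),\qquad \eta_n=1-G_n(Y_n)-G_n(Y_n-),\qquad \xi=\sum_{n=1}^N\eta_n. \tag{1.1}
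$$

For real $t$, let $\mathcal L_t$ be generated by all events $\{Y_n\le s\}$ with $s\le t$, and let $\mathcal R_t$ be generated by those with $s\ge t$. The family $\mathcal L_t$ increases with $t$, and the family $\mathcal R_t$ decreases.

**LEMMA 1.1.** *We have $E\eta_n=0$ for each $n$, and for every real $t$, with probability one,*

$$
S(t)=E(\xi\mid\mathcal L_t)+E(\xi\mid\mathcal R_t)-\xi. \tag{1.2}
$$

**PROOF.** For $t\le\infty$, cutting the square $(-\infty,t]^2$ along its diagonal gives

$$
G_n(t)^2=\int_{(-\infty,t]}\{G_n(y)+G_n(y-)\}\,dG_n(y).
$$

Hence $E(\eta_n;\,Y_n\le t)=G_n(t)(1-G_n(t))$. The choice $t=\infty$ shows that $E\eta_n=0$, and therefore $E(\eta_n;\,Y_n>t)=-G_n(t)(1-G_n(t))$. So $\eta_n$ has mean $1-G_n(t)$ given $Y_n\le t$, and mean $-G_n(t)$ given $Y_n>t$, whenever these events have positive probability.

By independence, the $Y_m$ with $m\ne n$ may be ignored in conditioning $\eta_n$. The $\sigma$-field $\mathcal L_t$ records the value of $Y_n$ if $Y_n\le t$, and otherwise only the fact that $Y_n>t$. For $\mathcal R_t$ the two cases are interchanged. Thus

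$$
\begin{aligned}
E(\eta_n\mid\mathcal L_t)&=\eta_n1\{Y_n\le t\}-G_n(t)1\{Y_n>t\},\\
E(\eta_n\mid\mathcal R_t)&=(1-G_n(t))1\{Y_n\le t\}+\eta_n1\{Y_n>t\}.
\end{aligned}
$$

The right-hand sides add up to $\eta_n+1\{Y_n\le t\}-G_n(t)$. Summation over $n$ gives (1.2). □

**REMARK 1.1.** For a common df $G$ it is classical that $S/(1-G)$ is a martingale and $S/G$ a reversed martingale; see Shorack and Wellner (1986). This fails in general when the df's differ, because each summand requires its own denominator. Formula (1.2) has no denominators.

**LEMMA 1.2.** *Let $\lambda>0$ satisfy $\sum_{n=1}^N P(Y_n<\infty)\le\lambda$, and put $\sigma=\max(1,\lambda^{1/2})$. Then for every $u>0$,*

$$
P\Big(\sup_t|S(t)|\ge4\sigma u\Big)\le\frac{3e^4\min(1,\lambda)}{e^u-1}. \tag{1.3}
$$

**PROOF.** Since $S$ is right continuous, the event in (1.3) implies that $|S(t)|>3\sigma u$ for some rational $t$. One of the three terms in (1.2) then exceeds $\sigma u$ in absolute value. Apply Theorem 0.1 to each term, with $\phi(r)=e^{r/\sigma}-1$ and with $t$ in finite sets increasing to the rationals. This bounds the probability in (1.3) by $3E(e^{|\xi|/\sigma}-1)/(e^u-1)$. It remains to show that

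$$
E(e^{|\xi|/\sigma}-1)\le e^4\min(1,\lambda). \tag{1.4}
$$

Put $p_n=P(Y_n<\infty)$. We have $|\eta_n|\le1$, and $\eta_n=-p_n$ when $Y_n=\infty$. Hence $E\eta_n^2\le E|\eta_n|\le2p_n$.

If $\lambda\le1$, the inequality $e^v\le1+2v$ for $0\le v\le1$ gives

$$
Ee^{|\xi|}\le\prod_n(1+4p_n)\le e^{4\lambda}\le1+e^4\lambda.
$$

If $\lambda>1$, then $E\eta_n=0$ and the inequality $e^v\le1+v+v^2$ for $|v|\le1$ give

$$
Ee^{|\xi|/\sigma}\le Ee^{\xi/\sigma}+Ee^{-\xi/\sigma}\le2\prod_n(1+2p_n/\lambda)\le2e^2\le e^4.
$$

This proves (1.4). □

**REMARK 1.2.** The symmetrization method of Marcus and Zinn (1984) also reduces $\sup_t|S(t)|$ to a single sum, but in two stages. An independent copy of the sample, Jensen's inequality and random signs $\varepsilon_n$ first replace $S(t)$ by $2\sum_n\varepsilon_n1\{Y_n\le t\}$. One then conditions on the sample, orders it, and applies Lévy's inequality to the resulting random walk. An estimate like (1.4) and the arguments of Section 2 would still have to follow. In the proof above, the exact formula (1.2) and Theorem 0.1 take the place of both stages.

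## 2. Bounds for the oscillation and the weighted supremum of the empirical process

We return to the rv's $X_1,\dots,X_N$. The first theorem is Lemma 1.2 applied to the observations in an interval.

**THEOREM 2.1.** *For every $\alpha\ge\frac12$ there is a constant $A_\alpha$ such that, for all $N$, all independent real rv's $X_1,\dots,X_N$, all $0\le a<b\le1$ and all $c>0$,*

$$
P(\omega_N(a,b)\ge c)\le
\begin{cases}
A_\alpha c^{-2\alpha}N^{1-\alpha}(b-a), & b-a\le N^{-1},\\[2pt]
A_\alpha c^{-2\alpha}(b-a)^\alpha, & b-a>N^{-1}.
\end{cases} \tag{2.1}
$$

**PROOF.** Let $J$ be the interval $\{z: a\le\bar F_N(z-),\ \bar F_N(z)\le b\}$. Each compact subinterval of $J$ has $\bar F_N$-measure at most $b-a$, and hence so has $J$. Put $Y_n=X_n$ if $X_n\in J$, and $Y_n=\infty$ otherwise. Then Lemma 1.2 applies with $\lambda=N(b-a)$.

If $x<y$ and $\bar F_N(x),\bar F_N(y)\in[a,b]$, then $(x,y]\subset J$, so that

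$$
N^{1/2}(Z_N(y)-Z_N(x))=S(y)-S(x).
$$

Therefore $N^{1/2}\omega_N(a,b)\le2\sup_t|S(t)|$. The number $K_\alpha=\sup_{u>0}u^{2\alpha}/(e^u-1)$ is finite because $2\alpha\ge1$. Taking $u=cN^{1/2}/(8\sigma)$ in (1.3), we obtain

$$
P(\omega_N(a,b)\ge c)\le3e^4\,8^{2\alpha}K_\alpha\;c^{-2\alpha}N^{-\alpha}\sigma^{2\alpha}\min(1,\lambda).
$$

The product $\sigma^{2\alpha}\min(1,\lambda)$ equals $\lambda$ for $\lambda\le1$ and $\lambda^\alpha$ for $\lambda>1$. This gives (2.1). □

The weighted bound follows by summing (2.1) over dyadic neighborhoods of $0$ and $1$. The two cases in (2.1) produce its two terms.

**THEOREM 2.2.** *There is an absolute constant $B$, and for every $\alpha>0$ and $\delta\in(0,\frac12]$ there is a constant $B_{\alpha,\delta}$, such that, for all $N$, all independent real rv's $X_1,\dots,X_N$ and all $c>0$,*

$$
P(W_N(\delta)\ge c)\le B_{\alpha,\delta}\,c^{-2\alpha}+B\,c^{-1}N^{-\delta}. \tag{2.2}
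$$

**PROOF.** We may assume $\alpha\ge\frac12$, since smaller $\alpha$ are then covered by $B_{\alpha,\delta}=\max(1,B_{1/2,\delta})$. With probability one, $Z_N$ vanishes wherever $\bar F_N$ equals $0$ or $1$. Apart from a null set, $W_N(\delta)\ge c$ therefore implies

$$
|Z_N(x)|>\tfrac12c\,q_\delta(t)\quad\text{for some $x$ with } t=\bar F_N(x)\in(0,1).
$$

Choose $h\in\{\frac12,\frac14,\frac18,\dots\}$ with $h/2<\min(t,1-t)\le h$. Then $t(1-t)\ge h/4$, so that $q_\delta(t)\ge\frac12h^{1/2-\delta}$. Since $Z_N$ tends to $0$ at $\pm\infty$, it follows that

$$
\max\{\omega_N(0,h),\ \omega_N(1-h,1)\}\ge|Z_N(x)|\ge\tfrac14c\,h^{1/2-\delta}. \tag{2.3}
$$

We bound the probability that the maximum in (2.3) is at least $\frac14ch^{1/2-\delta}$ by Theorem 2.1, using the given $\alpha$ when $h>N^{-1}$ and the value $\frac12$ when $h\le N^{-1}$. Summing over the dyadic values of $h$, we find

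$$
P(W_N(\delta)\ge c)\le2A_\alpha(4/c)^{2\alpha}\sum_{h>1/N}h^{2\alpha\delta}+8A_{1/2}\,c^{-1}N^{1/2}\sum_{h\le1/N}h^{1/2+\delta}. \tag{2.4}
$$

Both sums are geometric. The first is at most $(2^{2\alpha\delta}-1)^{-1}$. The second is at most $N^{-1/2-\delta}/(1-2^{-1/2})\le4N^{-1/2-\delta}$. This proves (2.2) with $B=32A_{1/2}$. □

**COROLLARY 2.1.** *For every $\varepsilon>0$ and $\delta\in(0,\frac12]$ there is an $M=M(\varepsilon,\delta)$ such that $P(W_N(\delta)\ge M)\le\varepsilon$ for all $N$ and all independent real rv's $X_1,\dots,X_N$.*

**PROOF.** Take $\alpha=\frac12$ and $c=M=(B_{1/2,\delta}+B)/\varepsilon$ in (2.2). □

This is Corollary 1.1 of van Zuijlen (1978), the form of the result used in the theory of rank statistics. Its i.i.d. case goes back to Govindarajulu, Le Cam and Raghavachari (1967); see also Pyke and Shorack (1968).

**REMARK 2.1.** The same proof improves the last term of (2.2). Let $r\ge1$ satisfy $r(\frac12-\delta)<1$, and use Theorem 2.1 with $\alpha=r/2$ for $h\le N^{-1}$. The second part of (2.4) becomes

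$$
2A_{r/2}(4/c)^rN^{1-r/2}\sum_{h\le1/N}h^{1-r(1/2-\delta)}\le C_{r,\delta}\,(cN^\delta)^{-r}.
$$

**REMARK 2.2.** The exponent $\frac12-\delta$ in $q_\delta$ cannot be replaced by any $\gamma>\frac12$. For a uniform sample, with probability $(1-N^{-1})^N$ there is no observation in $[0,N^{-1}]$, and the ratio in (0.3) at $x=N^{-1}$ would then be at least $N^{\gamma-1/2}$.

**REMARK 2.3.** We have not tried to obtain good constants. For the unweighted supremum over the whole line, Bretagnolle's method gives much sharper bounds; see Périer et al. (2026) for a recent version.

## 3. Continuous underlying distribution functions

Van Zuijlen (1978) states his theorems for continuous df's, in terms of the reduced rv's $\tilde X_n=\bar F_N(X_n)$. These are independent, and by the probability integral transformation their averaged df is uniform on $[0,1]$. For this sample, the restriction of $Z_N$ to $[0,1]$ is his reduced empirical process, and

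$$
\omega_N(a,b)=\sup_{s,t\in[a,b]}|Z_N(t)-Z_N(s)|,\qquad W_N(\delta)=\sup_{0\le t\le1}\frac{|Z_N(t)|}{q_\delta(t)}. \tag{3.1}
$$

Applied to $\tilde X_1,\dots,\tilde X_N$, Theorem 2.1 is therefore his Theorem 1.2, with the endpoint $\alpha=\frac12$ added, and Theorem 2.2 is his Theorem 1.3. Applied to the $X_n$ themselves, the two theorems give the extension to discontinuous df's described in his Remark 3.2.
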